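\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definitions}[theorem]{Definitions}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\oms}{\omega_{\mathrm{ms}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{The exponent of mean-square matrix multiplication\\
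is bounded by the residual of a low-rank tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any complex tensor of rank~$q$ whose squared distance to the tensor of the~$m\times n$ by~$n\times p$ matrix product is at most~$mnp-V$, with~$V>1$, gives a randomized algorithm that multiplies large matrices with an arbitrarily small mean-square error and with any exponent above~$3\log q/\log V$.
Nothing is assumed about the shape of the errors.
The reason is that, up to logarithmic factors, the best approximation of a matrix product at a given rank is an accurate approximation of a smaller product.
We also obtain exact algorithms in two cases.
The same bound holds for the usual exponent~$\omega$ when the errors are triangular in one of the three indices, and a squared distance well below~$n^2$ in size~$n$ gives a randomized algorithm for exact products of integer matrices.
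\end{abstract}

\section{Introduction}\label{sec:intro}
Since the work of Brent~\cite{Brent}, many algorithms for small matrix products have been found by numerical optimization: one fixes a rank and minimizes the distance to the matrix multiplication tensor.
A run is considered a success when this distance can be brought to zero.
This paper studies what can be deduced from the other runs.
Let us first fix the terminology.

\begin{definitions}\label{def:main}
A \emph{tensor of format}~$(m,n,p)$ is a complex trilinear form in the entries of an~$m\times n$ matrix~$A$, an~$n\times p$ matrix~$B$ and a~$p\times m$ matrix~$C$.
We denote by~$\M_{m,n,p}$, or by~$\M$, the tensor~$\Trace(ABC)$.
The \emph{rank} of a tensor~$\T$ is the least number of products of three linear forms whose sum is~$\T$.
The notation~$\norm{\cdot}$ stands for the Euclidean norm of the coefficients of a tensor or a matrix, so that~$\norm{\M}^2=mnp$.
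The \emph{residual} of~$\T$ is~$\norm{\M-\T}^2$, and~$\Phi(m,n,p;q)$ is the infimum of the residuals of the tensors of rank at most~$q$.
The \emph{volume} of~$\T$ is
\begin{equation}\label{eq:volume}
V(\T)=mnp-\min_{\lambda\in\C}\norm{\M-\lambda\T}^2 .
\end{equation}
The \emph{mean-square exponent}~$\oms$ is the infimum of the numbers~$\tau$ such that~$\Phi(n,n,n;\lfloor n^\tau\rfloor)\le n^3/2$ for all large~$n$.
\end{definitions}

The residual is the mean squared error of the bilinear algorithm~$\T$ on inputs whose entries are independent, centered and of variance~$1$.
One has~$2\le\oms\le\omega$, where~$\omega$ is the exponent of exact multiplication over~$\C$.
We refer to~\cite{OpenAI,DLSW,Li} for the recent bound~$\omega\le9/4$, which is not improved here.

While describing the search that led to their bounds for~$5\times5$ matrices, Sedoglavic and Smirnov suggest that the objective function of the approximate algorithms they find should allow one to estimate the rank of large problems (see~\cite[\S~3.1]{SS}, and~\cite{Smirnov} for the method).
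We take up this suggestion for the least-squares residual.

Two cases are classical.
If the residual of tensors of rank~$q$ tends to zero, Bini~\cite{Bini} showed that~$\omega\le3\log q/\log(mnp)$.
Suppose next that these tensors tend to a \emph{partial} product, in which some entries of~$A$ and~$B$ are set to zero and~$V$ monomials remain.
Sch\"onhage~\cite{Schonhage} showed that~$\omega\le3\log q/\log V$, and this number~$V$ is the volume~(\ref{eq:volume}).
For example, the partial tensor of~\cite[\S~4.1]{SS} has~$q=55$ and~$V=80$, which gives~$2.744$.

The output of an unfinished least-squares run has no such structure, and all its coefficients may be wrong.
Random averaging, as used by Malik and Becker~\cite{MB}, applies to any tensor.
In size~$n$ it leads to the exponent~$\log_n(qn^3/V)$, which tends to~$3$ when~$n$ grows while~$q$ and~$V$ are fixed.
Harris~\cite{Harris} reached Sch\"onhage's exponent for approximate products starting from one particular tensor, due to Karppa and Kaski~\cite{KK}, which computes~$7$ of the~$8$ monomials of~$\M_{2,2,2}$ with~$6$ products.
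Alman and Zhang~\cite{AZ} showed that arbitrary tensors solve the light bulb problem, in which a single correlated pair of vectors must be found.

We prove that Sch\"onhage's formula holds for every tensor, provided that the large product is required only up to a small mean-square error.

\begin{theorem}\label{thm:main}
Let~$\T$ be a tensor of format~$(m,n,p)$, of rank at most~$q$ and of volume~$V>1$.
Put~$L=1+\log_2(mnp)$.
\begin{enumerate}
\item There are~$m'\le m$, $n'\le n$ and~$p'\le p$ with~$m'n'p'\ge V/(8L^6)$ such that, for all~$0<\varepsilon\le1$,
\[
\Phi\bigl(m',n',p';\lceil 8L^4/\varepsilon\rceil q\bigr)\le\varepsilon\,m'n'p'.
\]
\item The mean-square exponent satisfies~$\oms\le 3\log q/\log V$.
\item Let~$\tau>3\log q/\log V$. Given any two~$N\times N$ matrices~$A,B$ and~$0<\varepsilon\le1$, a randomized algorithm computes in~$O(N^\tau/\varepsilon)$ arithmetic operations a matrix~$\widehat C$ such that
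\[
\E\,\widehat C=AB,\qquad
\E\norm{\widehat C-AB}^2\le\varepsilon\Bigl(\norm{AB}^2+\frac{\norm{A}^2\norm{B}^2}{N}\Bigr).
\]
\end{enumerate}
\end{theorem}

The last term is the typical size of~$\norm{AB}^2$ for random inputs.
The first item is an analogue of the Eckart--Young theorem~\cite{EY}, by which a best approximation of the identity matrix at a given rank is a smaller identity matrix.
The second item shows that one number governs the whole least-squares problem.

\begin{corollary}\label{cor:law}
For all formats and all~$q\ge1$, one has~$\Phi(m,n,p;q)\ge mnp-q^{3/\oms}$.
Furthermore, for every fixed~$x>0$,
\[
n^3-\Phi(n,n,n;\lfloor n^x\rfloor)=n^{\min(3,\,3x/\oms)+o(1)}.
\]
\end{corollary}

Thus the decrease of the residual at ranks that are far too small determines the exponent of the rank at which the residual collapses.
We do not prove that~$\oms=\omega$.
We obtain exact algorithms under either of two additional hypotheses.

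\begin{theorem}\label{thm:exact}
Let~$\T$ be a tensor of rank at most~$q$ and of volume~$V>1$.
\begin{enumerate}
\item Suppose that, for every~$k$, column~$k$ of the matrix computed by~$\T$ depends only on~$A$ and on the first~$k$ columns of~$B$. Then~$\omega\le3\log q/\log V$.
\item Suppose that~$\T$ has format~$(n,n,n)$, that~$q\ge n^2$, and that its residual is less than~$n^3(16n)^{-1/\eta}$ for some~$0<\eta<1$.
Then a randomized algorithm multiplies~$N\times N$ integer matrices with entries of~$O(\log N)$ bits exactly, with probability at least~$2/3$, in~$N^{\tau+o(1)}$ bit operations, where
\[
\tau=\log_n q+\frac{1}{(1-\eta)\log_2 n}.
\]
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} uses a finite version of the \emph{entanglement combing} of Yang and Eisert~\cite{YE}.
The first item of Theorem~\ref{thm:exact} uses a separation device taken from the work on the bound~$9/4$.
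We prove both tools in the form that we need.

\section{Tensor representation of the least-squares problem}\label{sec:rep}
We write a tensor of format~$(m,n,p)$ as
\begin{equation}
\T=\sum t[i,j;j',k;k',i']\;a_{ij}\,b_{j'k}\,c_{k'i'}.
\end{equation}
It is also a bilinear map~$(A,B)\mapsto\T(A,B)$, whose entry~$(i',k')$ is the coefficient of~$c_{k'i'}$.
The tensor~$\M$ has coefficient~$1$ when~$(i,j,k)=(i',j',k')$ and~$0$ elsewhere.
Let~$\tr\T$ be the sum of the coefficients of~$\T$ at these~$mnp$ positions.
Projecting~$\M$ on the line spanned by a nonzero~$\T$ gives
\begin{equation}\label{eq:ratio}
V(\T)=\frac{|\tr\T|^2}{\norm{\T}^2}.
\end{equation}
As the tensors of rank at most~$q$ form a cone, $mnp-\Phi(m,n,p;q)$ is the supremum of their volumes.

For example, let us remove the product~$(a_{12}-a_{22})(b_{21}+b_{22})c_{11}$ from Strassen's algorithm.
One correct monomial disappears and three wrong ones appear.
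Hence~$\tr\T=7$, $\norm{\T}^2=10$ and the volume is~$49/10$.

It is convenient to cut~$\T$ into \emph{slices}~$T_{kk'}$, for~$1\le k,k'\le p$.
The slice~$T_{kk'}$ is the~$mn\times mn$ matrix whose entry in row~$(i,j)$ and column~$(i',j')$ is~$t[i,j;j',k;k',i']$.
We put
\begin{equation}
Y(\T)=\sum_{k=1}^{p}T_{kk},\qquad\text{so that}\qquad\tr\T=\Trace Y(\T).
\end{equation}
If~$\T$ has rank at most~$q$, then so has the matrix~$Y(\T)$.
The Cauchy--Schwarz inequality gives~$|\tr\T|^2\le q\norm{Y(\T)}^2\le qp\norm{\T}^2$, that is
\begin{equation}\label{eq:flat}
V(\T)\le qp .
\end{equation}
This proves that~$\oms\ge2$.

\subsection{Constructing new tensors from a given one}
The volume is multiplicative under the Kronecker product~$\otimes$, and the rank is submultiplicative.
Both are preserved by a cyclic shift of~$A,B,C$, which changes the format~$(m,n,p)$ into~$(n,p,m)$.

A \emph{restriction} of~$\T$ is obtained by three separate linear substitutions in~$A$, $B$ and~$C$.
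A \emph{degeneration} is a limit of restrictions.
Restrictions do not increase the rank, and degenerations do not increase the border rank.
The following operations are restrictions:
\begin{itemize}
\item multiplying all slices on the left by one matrix~$R$;
\item multiplying all slices on the right by a Kronecker product~$W_1\otimes W_2$;
\item replacing the slices by~$T^G_{ll'}=\sum_{k,k'}\overline{G_{kl}}\,G_{k'l'}\,T_{kk'}$, for a~$p\times d$ matrix~$G$.
\end{itemize}
Indeed, $R$ acts on~$A$, the matrices~$W_2$ and~$\overline G$ act on~$B$, and~$W_1$ and~$G$ act on~$C$.
We choose these matrices at random and use the next two lemmas.

\begin{lemma}\label{lem:select}
If a random tensor~$\T$ satisfies~$\E\tr\T\ne0$ and~$\E\norm{\T}^2<\infty$, then one of its values has volume at least~$v=|\E\tr\T|^2/\E\norm{\T}^2$.
\end{lemma}
\begin{proof}
Otherwise~$|\tr\T|<\sqrt v\,\norm{\T}$ whenever~$\T\neq0$, and so~$|\E\tr\T|^2<v\,\E\norm{\T}^2$.
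\end{proof}

A matrix is called \emph{Gaussian} if its entries are independent standard complex Gaussian variables.

\begin{lemma}\label{lem:gauss}
Let~$(X_{kk'})$ be a~$p\times p$ array of matrices of the same size, let~$Y=\sum_kX_{kk}$, and let~$G$ be a~$p\times d$ Gaussian matrix. Then
\[
\E\sum_l X^G_{ll}=d\,Y,\qquad
\E\sum_{l,l'}\norm{X^G_{ll'}}^2=d\,\norm{Y}^2+d^2\sum_{k,k'}\norm{X_{kk'}}^2 .
\]
\end{lemma}
\begin{proof}
Expand both sides using~$\E\,\overline{G_{kl}}G_{k'l}=\delta_{kk'}$ and Wick's formula
\[
\E\,\overline{G_{kl}}\,G_{k'l'}\,G_{hl}\,\overline{G_{h'l'}}
=\delta_{kh}\delta_{k'h'}+\delta_{ll'}\delta_{kk'}\delta_{hh'}.\qedhere
\]
\end{proof}

Finally, the isotropies of~$\M$ allow one to trade rank for accuracy.
When~$N$ is a power of~$2$, the \emph{Pauli matrices} of size~$N$ are the~$N^2$ Kronecker products of the identity and the three Pauli matrices of size~$2$.
They are Hermitian, unitary and pairwise orthogonal.
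For two of them one has~$XPX=\chi_P(X)P$ with~$\chi_P(X)=\pm1$, and the functions~$\chi_P$ are orthonormal for a uniformly random~$X$.

\begin{lemma}\label{lem:average}
Let~$m,n,p$ be powers of~$2$ and let~$\T$ have rank at most~$q$ and volume~$f\,mnp$, with~$f>0$.
Then~$\Phi(m,n,p;Dq)\le mnp/(fD)$ for every integer~$D\ge1$.
\end{lemma}
\begin{proof}
Scale~$\T$ so that~$\tr\T=mnp$; then~$\norm{\T}^2=mnp/f$.
The maps~$(A,B)\mapsto PAQBS$, for Pauli matrices~$P,Q,S$, form an orthogonal basis of tensors of squared norm~$mnp$. Hence
\begin{equation}\label{eq:pauli}
\T(A,B)=\sum_{P,Q,S}t_{PQS}\,PAQBS,\qquad t_{\Id,\Id,\Id}=1,\qquad\sum|t_{PQS}|^2=1/f .
\end{equation}
For independent uniform Pauli matrices~$X_1,X_2,X_3$, the map
\begin{equation}\label{eq:twirl}
(A,B)\mapsto X_1\,\T(X_1AX_2,\,X_2BX_3)\,X_3
\end{equation}
has rank at most~$q$ and coefficients~$\chi_P(X_1)\chi_Q(X_2)\chi_S(X_3)\,t_{PQS}$.
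Its mean is~$\M$ and its residual is at most~$mnp/f$.
The average of~$D$ independent copies has expected residual at most~$mnp/(fD)$.
\end{proof}

This lemma is expensive when the format is much larger than the volume.
The next section shows that the format can always be shrunk first.

\section{New mean-square algorithms}\label{sec:ms}
\subsection{How to extract a small product from a tensor}
The following proposition is the core of this paper.

\begin{proposition}\label{prop:extract}
Let~$\T$ have format~$(m,n,p)$ and volume~$V>0$, and put~$L=1+\log_2(mnp)$.
There are powers of two~$m'\le m$, $n'\le n$, $p'\le p$ and a restriction~$\T'$ of~$\T$ of format~$(m',n',p')$ such that
\[
m'n'p'\ge\frac{V}{8L^6},\qquad V(\T')\ge\frac{m'n'p'}{8L^4}.
\]
\end{proposition}

One could try to compress each of the three indices by a Gaussian matrix.
But the first term of Lemma~\ref{lem:gauss} shows that this favors every error in which the compressed index is correct, and such errors may then dominate.
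We therefore compress only the index~$k$ in this way.
For the two other indices we compress the columns of the slices at random, and we let the substitution in~$A$ depend on the outcome.
That substitution is a contraction, so it cannot amplify any error.

We start with a normal form.

\begin{lemma}\label{lem:normal}
The tensor~$\T$ has a restriction~$\T_0$, of format~$(m,n,p)$ or~$(m,n,1)$, such that~$Y(\T_0)$ is an orthogonal projector of some rank~$\kappa\ge1$ and
\[
\norm{\T_0}^2\le\kappa,\qquad V(\T_0)=\frac{\kappa^2}{\norm{\T_0}^2}\ge\frac{V}{2L^4}.
\]
\end{lemma}
\begin{proof}
Let~$Y(\T)=\sum_a\sigma_au_av_a^*$ be a singular value decomposition with~$\sigma_1\ge\sigma_2\ge\cdots$.
Choose~$\kappa$ so that~$\kappa\sigma_\kappa$ is maximal. Then
\[
|\tr\T|\le\sum_a\sigma_a\le\kappa\sigma_\kappa\sum_{a\le mn}\frac1a\le L\kappa\sigma_\kappa .
\]
Multiply all slices on the left by~$\sum_{a\le\kappa}\sigma_a^{-1}v_au_a^*$, which has operator norm~$1/\sigma_\kappa$.
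For the resulting tensor~$\T_1$, the matrix~$Y(\T_1)=\sum_{a\le\kappa}v_av_a^*$ is a projector of rank~$\kappa$, and~$\norm{\T_1}\le\norm{\T}/\sigma_\kappa$.
Thus~$V(\T_1)\ge V/L^2$.
If~$\norm{\T_1}^2\le\kappa$, we take~$\T_0=\T_1$.

Otherwise, apply Lemma~\ref{lem:gauss} to~$\T_1$ with~$d=1$.
The random tensor obtained has expected trace~$\kappa$ and expected squared norm~$\kappa+\norm{\T_1}^2\le2\norm{\T_1}^2$.
By Lemma~\ref{lem:select}, some restriction of format~$(m,n,1)$ has volume at least~$V(\T_1)/2$.
Apply the first paragraph to this restriction, losing another factor~$L^2$.
The result~$\T_0$ has a single slice, which is a projector, so~$\norm{\T_0}^2$ equals the rank of that projector.
\end{proof}

The range of this projector is an arbitrary subspace of~$\C^m\otimes\C^n$.
The next lemma replaces it by a product~$\C^{m'}\otimes\C^{n'}$ of nearly the same dimension.
It is the finite form of entanglement combing~\cite{YE}, and the use of random subspaces goes back to~\cite{HOW}.
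We denote by~$\norm{\cdot}_1$ the sum of the singular values, by~$\preceq$ the order of Hermitian matrices, and by~$\Tr_1,\Tr_2$ the partial traces over~$\C^m$ and~$\C^n$.

\begin{lemma}\label{lem:comb}
Let~$\Pi$ be an orthogonal projector of rank~$\kappa\ge1$ on~$\C^m\otimes\C^n$.
There are powers of two~$m'\le m$ and~$n'\le n$ with~$m'n'\ge\kappa/(2L^2)$, and a random matrix~$W=W_1\otimes W_2$ with factors of sizes~$m\times m'$ and~$n\times n'$, such that
\[
\E\,WW^*\preceq m'n'\,\Id,\qquad
\E\norm{\Pi W}_1\ge\frac{m'n'\sqrt\kappa}{2L^2}.
\]
\end{lemma}
\begin{proof}
The matrix~$\Tr_2\Pi$ is positive semidefinite with trace~$\kappa$, so its~$a$th largest eigenvalue is at most~$\kappa/a$.
For each power of two~$d\le m$, consider the projector~$E$ on the eigenvectors with indices~$d\le a<2d$.
It has rank at most~$d$ and~$E(\Tr_2\Pi)E\preceq(\kappa/d)\Id$.
There are at most~$L$ such projectors and their sum is the identity.
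In the same way, $\Tr_1\Pi$ gives projectors~$F$ on~$\C^n$, indexed by the powers of two~$e\le n$.
For one of the pairs~$(E,F)$, the matrix
\[
\Pi'=(E\otimes F)\,\Pi\,(E\otimes F)
\]
has trace~$\kappa'\ge\kappa/L^2$.

From~$0\preceq\Pi'\preceq E\otimes F$ we get~$\kappa'\le de$ and~$\norm{\Pi'}^2\le\kappa'$.
We also have~$0\preceq\Tr_2\Pi'\preceq E(\Tr_2\Pi)E$, and similarly for the other partial trace. Therefore
\[
\norm{\Tr_2\Pi'}^2\le\kappa\kappa'/d,\qquad\norm{\Tr_1\Pi'}^2\le\kappa\kappa'/e .
\]
Choose powers of two~$m'\le d$ and~$n'\le e$ whose product is~$\min(de,2^{\lfloor\log_2\kappa\rfloor})$.
Then~$\kappa/(2L^2)\le m'n'\le\kappa$.

Let~$W_1=EG_1$ and~$W_2=FG_2$, where~$G_1,G_2$ are independent Gaussian matrices with~$m'$ and~$n'$ columns.
The first claim follows from~$\E\,WW^*=m'n'\,E\otimes F$.
Let~$s_1,s_2,\ldots$ be the singular values of~$\Pi W$.
Their squares are the eigenvalues of~$(G_1\otimes G_2)^*\,\Pi'\,(G_1\otimes G_2)$.
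Applying Lemma~\ref{lem:gauss} to~$G_2$ and then to~$G_1$, we obtain~$\E\sum s_a^2=m'n'\kappa'$ and
\[
\E\sum s_a^4=m'n'\Bigl(\kappa'^2+m'\norm{\Tr_2\Pi'}^2+n'\norm{\Tr_1\Pi'}^2+m'n'\norm{\Pi'}^2\Bigr).
\]
Each of the four terms in the parentheses is at most~$\kappa\kappa'$.
H\"older's inequality now gives
\[
\E\sum s_a\ge\frac{(\E\sum s_a^2)^{3/2}}{(\E\sum s_a^4)^{1/2}}
\ge\frac{m'n'\kappa'}{2\sqrt\kappa}\ge\frac{m'n'\sqrt\kappa}{2L^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Take~$\T_0$ and~$\kappa$ from Lemma~\ref{lem:normal}.
Write~$T_{kk'}$ for the slices of~$\T_0$ and put~$\Pi=Y(\T_0)$.
We have~$1\le\kappa/\norm{\T_0}^2\le p$, the second inequality because~$\kappa=\norm{\Pi}^2\le p\norm{\T_0}^2$.
Let~$p'$ be the largest power of two not exceeding~$\kappa/\norm{\T_0}^2$, and take~$m',n',W$ from Lemma~\ref{lem:comb}. Then
\[
m'n'p'\ge\frac{\kappa}{2L^2}\cdot\frac{\kappa}{2\norm{\T_0}^2}=\frac{V(\T_0)}{4L^2}\ge\frac{V}{8L^6}.
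\]
The polar decomposition of~$\Pi W$ provides a matrix~$R$ of size~$m'n'\times mn$, depending on~$W$ and of operator norm at most~$1$, such that~$\Trace(R\,\Pi W)=\norm{\Pi W}_1$.
Let~$G$ be a Gaussian matrix with~$p'$ columns, independent of~$W$.
Consider the random restriction~$\T'$ of format~$(m',n',p')$ whose slices are~$R\,T^G_{ll'}\,W$.
Averaging over~$G$ and then over~$W$ gives
\[
\E\tr\T'=p'\,\E\norm{\Pi W}_1\ge\frac{m'n'p'\sqrt\kappa}{2L^2}.
\]
To bound the norm, we discard the contraction~$R$, average over~$W$, and apply Lemma~\ref{lem:gauss}:
\[
\E\norm{\T'}^2\le m'n'\,\E\sum_{l,l'}\norm{T^G_{ll'}}^2
=m'n'\bigl(p'\kappa+p'^2\norm{\T_0}^2\bigr)\le2\,m'n'p'\kappa .
\]
By Lemma~\ref{lem:select}, some value of~$\T'$ has volume at least~$m'n'p'/(8L^4)$.
\end{proof}

The first item of Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:average} to~$\T'$ with~$D=\lceil8L^4/\varepsilon\rceil$.

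\subsection{Upper bound on the mean-square exponent}
We now prove the two other items.
Fix~$\tau>\tau'>3\log q/\log V$.

\paragraph{A square base case.}
Apply Proposition~\ref{prop:extract} to~$\T^{\otimes K}$, for which the logarithmic parameter is at most~$KL$.
Let~$\U$ be the Kronecker product of the resulting tensor and its two cyclic shifts.
It has format~$(N_0,N_0,N_0)$, where~$N_0$ is a power of two, rank at most~$r=q^{3K}$ and volume~$fN_0^3$, with
\[
N_0\ge\frac{V^K}{8(KL)^6},\qquad 1\ge f\ge\bigl(8(KL)^4\bigr)^{-3}.
\]
We can therefore fix~$K$ so large that~$N_0\ge2$ and~$r/f^2\le N_0^{\tau'}$.
By~(\ref{eq:flat}) we also have~$N_0^2\le r/f$.
For~$N=N_0^j$, the tensor~$\U^{\otimes j}$ has format~$(N,N,N)$, rank at most~$r^j$ and volume~$f^jN^3$.

\paragraph{The exponent.}
Given a size~$h$, take~$j$ with~$h\le N=N_0^j<N_0h$.
Apply Lemma~\ref{lem:average} to~$\U^{\otimes j}$ with~$D=\lceil2N_0^3f^{-j}\rceil$ and keep only the variables of an~$h\times h$ product.
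The residual is at most~$N^3/(2N_0^3)\le h^3/2$ and the rank is~$O((r/f)^j)=O(h^{\tau'})$.
Hence~$\oms\le\tau$, which proves the second item.

\paragraph{The algorithm.}
Padding with zeros, we may assume that~$N=N_0^j$.
The usual recursive evaluation computes~$\U^{\otimes j}(A,B)$ in~$O(j\max(r,N_0^2)^j)$ operations, which is~$O(j(r/f)^j)$.
Scale this tensor and expand it as in~(\ref{eq:pauli}), with~$f^j$ in place of~$f$.

To handle arbitrary inputs, we also randomize the inner basis.
The \emph{Clifford group} consists of the unitary matrices that permute the Pauli matrices up to sign by conjugation.
It is finite modulo scalars and acts transitively on the Pauli matrices other than~$\Id$.
A uniform element can be sampled in time polynomial in~$\log N$, as a product of~$O(\log^2N)$ matrices each acting on at most two Kronecker factors~\cite{AG,KS}.

Let~$Z$ be such an element.
We evaluate the map~(\ref{eq:twirl}), built from~$\U^{\otimes j}$, at~$(AZ^*,ZB)$.
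This costs~$O(N^2\log^2N)$ further operations and returns
\[
\sum_{P,Q,S}\chi_P(X_1)\chi_Q(X_2)\chi_S(X_3)\,t_{PQS}\;PA\,(Z^*QZ)\,BS .
\]
Since the signs are orthonormal, this matrix has mean~$AB$.
Its mean squared error is the sum of~$|t_{PQS}|^2\,\E\norm{AZ^*QZB}^2$ over~$(P,Q,S)\ne(\Id,\Id,\Id)$.
For~$Q=\Id$ the expectation is~$\norm{AB}^2$.
For~$Q\neq\Id$, transitivity and the identity~$\sum_QQHQ=N\Trace(H)\,\Id$ bound it by
\[
\frac{1}{N^2-1}\sum_Q\norm{AQB}^2=\frac{N\norm{A}^2\norm{B}^2}{N^2-1}\le\frac{2\norm{A}^2\norm{B}^2}{N}.
\]
The average~$\widehat C$ of~$\lceil2f^{-j}/\varepsilon\rceil$ independent evaluations thus has the stated error.
Its cost is~$O(N^{\tau'}\log^2N/\varepsilon)$.
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Consequences of this upper bound}
\begin{proof}[Proof of Corollary~\ref{cor:law}]
Theorem~\ref{thm:main} shows that every tensor of rank at most~$q$ satisfies
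\begin{equation}\label{eq:law}
V(\T)\le q^{3/\oms},
\end{equation}
the case~$V(\T)\le1$ being trivial.
This gives the first claim and the upper bound in the second one.
For the lower bound, let~$\tau>\oms$, $q=\lfloor n^x\rfloor$ and~$h=\min(n,\lfloor q^{1/\tau}\rfloor)$.
For large~$n$ we have~$\Phi(h,h,h;q)\le h^3/2$.
Padding a tensor with zeros preserves its volume, so~$n^3-\Phi(n,n,n;q)\ge h^3/2$.
Now let~$\tau$ tend to~$\oms$.
\end{proof}

Since~(\ref{eq:law}) tolerates arbitrary errors, it also applies to algorithms that are not bilinear.

\begin{corollary}
Let~$F(A,B)$ be a polynomial map of degree at most~$\delta$, computed by a division-free circuit with at most~$q\ge1$ nonscalar multiplications.
If the entries of~$A$ and~$B$ are independent standard real Gaussian variables, then
\[
\E\norm{F(A,B)-AB}^2\ge mnp-\tfrac14\,\delta^2(2q)^{3/\oms}.
\]
\end{corollary}
\begin{proof}
Let~$\mathcal H$ be the tensor of mixed derivatives~$\partial^2F_{i'k'}/\partial a_{ij}\partial b_{j'k}$ at the random point~$(A,B)$.
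By the Leibniz rule, each multiplication adds two products of linear forms to the span of the mixed derivatives of the previous gates.
So~$\mathcal H$ has rank at most~$2q$.
Gaussian integration by parts gives~$\E\tr\mathcal H=c$, where~$c=\E\sum_{i,k}F_{ik}(AB)_{ik}$.
In~$\E\norm{\mathcal H}^2$, the squared norm of the Hermite component of~$F$ of bidegree~$(a,b)$ is counted~$ab\le\delta^2/4$ times.
Lemma~\ref{lem:select} and~(\ref{eq:law}) thus give~$|c|^2\le\frac14\delta^2(2q)^{3/\oms}\,\E\norm F^2$.
For~$F\neq0$, the mean squared error is at least~$mnp-|c|^2/\E\norm F^2$.
\end{proof}

Hence circuits of degree~$n^{o(1)}$ cannot reach the error~$n^3/2$ with an exponent below~$\oms$.

\begin{remark}
For a real tensor, the square of the \emph{efficacy} defined in~\cite{AZ} is the largest volume obtained by rescaling the outputs.
The exponent~$\log(\text{rank})/\log(\text{efficacy})$ obtained there for the light bulb problem, before hashing methods are added, is therefore at least~$2\oms/3$ for every tensor.
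\end{remark}

\section{New exact algorithms}\label{sec:exact}
This section is devoted to the two items of Theorem~\ref{thm:exact}.

\subsection{Tensors that are triangular in one index}
The hypothesis of the first item means that~$T_{kk'}=0$ for~$k>k'$.
It puts no condition on the errors in the two other indices.
We regard a single slice as a tensor of format~$(m,n,1)$.
The following lemma is the exact counterpart of Lemma~\ref{lem:comb}; arguments of this kind go back to Strassen~\cite{Strassen}.

\begin{lemma}\label{lem:young}
A slice whose rank as a matrix is~$\kappa\ge1$ degenerates to~$\M_{m',n',1}$ for some powers of two~$m'\le m$ and~$n'\le n$ with~$m'n'\ge\kappa/(4L)$.
\end{lemma}
\begin{proof}
Up to a substitution in~$A$, the slice is determined by its row space, a subspace of dimension~$\kappa$ of~$\C^m\otimes\C^n$.
By Borel's fixed point theorem, the closure of its~$\mathrm{GL}_m\times\mathrm{GL}_n$-orbit in the Grassmannian contains a subspace fixed by all pairs of invertible upper triangular matrices.
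Such a subspace is spanned by the vectors~$e_i\otimes e_j$ with~$(i,j)$ in a Young diagram with~$\kappa$ cells.
So the slice degenerates to the sum of~$a_{ij}b_jc_i$ over that diagram.
If~$\lambda_1\ge\lambda_2\ge\cdots$ are the lengths of its rows, then~$\kappa\le L\max_aa\lambda_a$.
Keep a largest rectangle and round its sides down to powers of two.
\end{proof}

The idea of the next lemma is not ours.
We take it from the work on the bound~$9/4$ (see~\cite{OpenAI,DLSW,Li}).

\begin{lemma}\label{lem:separate}
Let~$\D$ be a tensor of format~$(m,n,s)$ whose only nonzero slices are the diagonal ones~$Y_1,\ldots,Y_s$.
Then the direct sum of~$3s$ copies of~$\D$ degenerates to~$\bigoplus_{k=1}^sY_k\otimes\M_{1,1,s}$.
\end{lemma}
\begin{proof}
A discrete Fourier transform on the copies turns their direct sum into
\[
\sum_{k=1}^s\ \sum_{x+y+z\equiv0\bmod 3s}Y_k(A_x,B_{k,y},C_{k,z}).
\]
Keep only the variables with~$x=2g$, $y=u-2k$ and~$z=-v$, where~$1\le g,u,v\le s$.
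As~$|2(g-k)+u-v|<3s$, the congruence becomes the equality~$u-v=2(k-g)$.
Multiply the three kinds of variables by~$\epsilon^{g^2}$, $\epsilon^{ku-k^2}$ and~$\epsilon^{-kv}$ respectively.
Each term is then multiplied by~$\epsilon^{(g-k)^2}$.
When~$\epsilon$ tends to zero, exactly the terms with~$g=k$ and~$u=v$ remain.
\end{proof}

\begin{proof}[Proof of the first item of Theorem~\ref{thm:exact}]
Multiply~$b_{jk}$ by~$\epsilon^{-k}$ and~$c_{k'i}$ by~$\epsilon^{k'}$.
This degenerates~$\T$ to the tensor~$\D$ formed by its diagonal slices, so~$\D$ has border rank at most~$q$.
Let~$\kappa_k$ be the matrix rank of~$T_{kk}$.
From~$|\tr\T|\le\sum_k\sqrt{\kappa_k}\,\norm{T_{kk}}$ we get~$V\le\sum_k\kappa_k$.
The ranks of the diagonal slices of~$\D^{\otimes K}$ therefore add up to at least~$V^K$.

Apply Lemma~\ref{lem:young} to each nonzero slice of~$\D^{\otimes K}$.
At most~$(KL)^2$ pairs~$(m',n')$ occur, so one of them occurs for~$s$ slices with
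\[
s\,m'n'\ge\frac{V^K}{4(KL)^3}.
\]
Discard the other slices and apply Lemma~\ref{lem:separate}.
The direct sum of~$s$ copies of~$\M_{m',n',s}$ then has border rank at most~$3sq^K$.
Sch\"onhage's asymptotic sum inequality~\cite{Schonhage} states that, if the direct sum of~$s$ copies of~$\M_{a,b,c}$ has border rank at most~$r$ with~$r>s$, then~$s(abc)^{\omega/3}\le r$.
Hence~$(s\,m'n')^{\omega/3}\le3q^K$.
Letting~$K$ tend to infinity gives~$V^{\omega/3}\le q$.
\end{proof}

This statement contains the partial products, as well as the products with arbitrary nonzero weights considered in~\cite{CU}.
The latter case follows directly from Lemma~\ref{lem:separate}, and we claim no novelty for it.

\subsection{Exact products of integer matrices}
We turn to the second item.
Put~$\rho=(16n)^{-1/\eta}$ and~$\M=\M_{n,n,n}$.
Since the hypothesis is a strict inequality, we may assume that the linear forms in a decomposition of~$\T$ have coefficients in~$\mathbb Q(\sqrt{-1})$.
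We have~$\norm{\M-\T}^2<\rho n^3$ and, as~$\rho\le1/32$, also~$\norm{\T}^2\le2n^3$.

The errors of~$\T^{\otimes K}$ are in general too large to be removed by rounding.
We cancel most of them using exact products of smaller size, which are computed recursively.

\paragraph{A more accurate tensor.}
Let~$N=n^K$.
For~$J\subseteq\{1,\ldots,K\}$, let~$\T_J$ be the Kronecker product with~$\M$ in the positions of~$J$ and~$\T$ in the other ones.
Expand~$\M^{\otimes K}=(\T+(\M-\T))^{\otimes K}$, and let~$\mathcal P$ be the sum of the terms with at most~$\eta K$ factors~$\M-\T$.
Expanding these factors again gives
\begin{equation}\label{eq:P}
\mathcal P=\sum_{|J|\le\eta K}c_J\,\T_J,\qquad c_J\in\Z,\quad|c_J|\le2^K .
\end{equation}
At most~$2^K$ terms were omitted, each of squared norm at most~$\rho^{\eta K}(2n^3)^K$. Hence
\begin{equation}\label{eq:Perror}
\norm{\M^{\otimes K}-\mathcal P}^2\le8^K\rho^{\eta K}n^{3K}=2^{-K}N^2 .
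\end{equation}

\paragraph{Rounding.}
By splitting the entries into bits, it suffices to multiply two matrices~$A,B$ with entries in~$\{0,1\}$.
For~$K$ below a constant we use the classical algorithm.
For larger~$K$, the product of the odd primes~$\ell\le K^2$ exceeds~$N$, so it suffices to compute~$AB$ modulo each of them.

We use the masking of Blum, Luby and Rubinfeld~\cite{BLR}.
Permute the rows of~$A$ and the columns of~$B$ at random, choose independent uniform matrices~$R,R'$ modulo~$\ell$, and write
\[
AB=(A+R)(B+R')-(A+R)R'-R(B+R')+RR' .
\]
In each of these four products, the pair of factors is uniform modulo~$\ell$ and independent of the permutations.
Lift it to integers of absolute value less than~$\ell/2$.
The entries are then independent and centered, with a common variance at most~$\ell^2/4$.
Evaluate~$\mathcal P$ on this pair and round each output to the nearest integer.
By~(\ref{eq:Perror}) and Markov's inequality, the expected fraction of wrong entries is at most~$\ell^42^{-K}/4$.

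Because of the permutations, any given entry of~$AB$ modulo~$\ell$ is thus wrong with probability at most~$\ell^42^{-K}\le1/10$.
An entrywise majority over~$O(K)$ runs makes all entries correct, for all the primes, with probability at least~$9/10$.

\paragraph{The cost.}
Let~$t(K)\ge n^{2K}$ bound the bit cost in size~$n^K$, for a success probability of~$2/3$.
We evaluate each term of~(\ref{eq:P}) exactly.
For~$|J|=j$, the linear forms of~$\T^{\otimes(K-j)}$ reduce~$\T_J$ to~$q^{K-j}$ products of matrices of size~$n^j$.
After clearing denominators, their entries are Gaussian integers of~$O(K)$ bits.
Since~$q\ge n^2$, the linear operations cost~$K^{O(1)}q^{K-j}n^{2j}$.
Each product splits into~$O(K^2)$ products of matrices with entries in~$\{0,1\}$.

There are~$2^{O(K)}$ such products in the whole computation.
We compute each of them recursively~$O(K)$ times and take a majority, so that all of them are correct with probability at least~$9/10$.
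The algorithm then succeeds with probability at least~$4/5$, and
\[
t(K)\le K^{O(1)}\,2^K\max_{j\le\eta K}q^{K-j}\,t(j).
\]
For~$u(K)=\log_2(t(K)/q^K)$, this reads~$u(K)\le K+O(\log K)+\max_{j\le\eta K}u(j)$.
Hence~$u(K)\le K/(1-\eta)+O(\log^2K)$, which completes the proof of Theorem~\ref{thm:exact}.\qed

\begin{remark}\label{rem:threshold}
Let~$\tau\ge2$ and~$\delta>0$, and suppose that~$\Phi(n,n,n;\lfloor n^\tau\rfloor)\le n^{2-\delta}$ for infinitely many~$n$.
Choose~$\eta<1$ with~$1/\eta<1+\delta$ and let~$n$ grow.
The theorem shows that the randomized bit complexity of integer matrix multiplication has exponent at most~$\tau$.
\end{remark}

\section{Perspectives}
Every least-squares run with volume greater than~$1$ gives a bound on~$\oms$, which can be read from its rank and its final residual.
There is no need to make the run converge or to recognize exact coefficients.
In particular, a single tensor with~$V>q^{4/3}$, in any format, would give~$\oms<9/4$.
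We do not know such a tensor.

The main open question is whether~$\oms=\omega$.
By Corollary~\ref{cor:law}, this holds if and only if~$V(\T)\le q^{3/\omega}$ for every tensor of rank~$q$.
Theorem~\ref{thm:exact} proves this inequality when one index is triangular.
For general errors in size~$n$, Theorem~\ref{thm:main} reaches any constant fraction of~$n^3$ as residual with no loss in the exponent, whereas the exact algorithm of Remark~\ref{rem:threshold} needs a residual below~$n^2$.
We do not know whether this gap can be crossed at the same exponent.

\end{document}
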